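# Optimal Sample Complexity for Lifelong Learning with Weighted Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner meets $n$ classification tasks in turn and must reach error $\epsilon$ on each one. Pentina and Urner showed that $\tilde O((nk+dk^2)/\epsilon)$ examples suffice if the targets lie in a class of VC-dimension $d$, the task sequence has effective dimension $k$, and the marginals have discrepancy $O(\epsilon/k)$. We reduce this to $\tilde O((n+d)k/\epsilon)$, under weaker assumptions on the tasks and without knowledge of $n$ or $k$. The new rate is optimal up to logarithmic factors. Our learner stores no examples, but it keeps a large set of candidate hypotheses. We prove that large memory is unavoidable: with $2^{o(d)}$ bits the term $dk^2$ is necessary. For marginals that are close in total variation, a second algorithm removes this term while keeping only $\tilde O(k)$ hypotheses and a short description of how to correct their errors. Finally, we show that a discrepancy of $C\epsilon/k$, for a large constant $C$, can destroy all benefit of transfer.

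## 1 Introduction

An agent that solves many related problems should need less data as it gains experience. The demanding version of this goal asks for an error guarantee on every task, with tasks arriving in an arbitrary order and never returning. Balcan *et al.* [2] obtained such guarantees for halfspaces under log-concave distributions. Pentina and Urner [14] extended them to arbitrary hypothesis classes by expressing new tasks as weighted majority votes of old ones.

Their main theorem concerns $n$ tasks that are realizable by a class of VC-dimension $d$. If the sequence has $\gamma$-effective dimension at most $k$ and the marginals have discrepancy at most $\xi$, where $\gamma\le\epsilon/4$ and $k\xi<\epsilon/8$, then

$$\tilde O\left(\frac{nk+dk^2}{\epsilon}\right) \tag{1}$$

examples suffice. For unknown $n$ and $k$, their bound has $dk^3$ in place of $dk^2$.

The quadratic term comes from error propagation. The errors of $k$ voters can add up, so each voter is learned to accuracy $\epsilon/k$. As a result, (1) beats the cost $nd/\epsilon$ of learning in isolation only when $n\gg k^2$. We determine when this loss can be avoided.

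**Summary of our work** Our main result (Section 4) replaces both bounds by

$$\tilde O\left(\frac{(n+d)k}{\epsilon}\right). \tag{2}$$

The algorithm maintains a set of candidate $k$-tuples of voters. Whenever a task is expensive, the set shrinks by a corresponding amount.

That set is exponentially large. In Section 5 we therefore give a compact learner for marginals within total variation distance $\epsilon/16$ of the first one. It learns $\tilde O(k)$ tasks to accuracy only $\epsilon/16$ and uses some of the resulting hypotheses to correct the errors of the others, separately at each input. It attains (2) throughout the range $n\ge k^2$ in which (1) is nontrivial.

Section 6 gives three lower bounds. First, (2) is optimal for every class. Second, under the assumptions of [14], no learner with subexponential memory improves on (1) by more than logarithmic factors. An improvement thus requires either large memory, as in Section 4, or a different assumption, as in Section 5. Third, the scale $\epsilon/k$ of the discrepancy condition is sharp.

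## 2 Related Work

**Lifelong learning.** Baxter [3] assumes randomly drawn tasks and bounds the average error. For guarantees on every task in terms of majority votes, (1) is the best earlier bound we know. Cao *et al.* [5] obtain $\tilde O((nk+dk^{1.5})/\epsilon)$ for linear features in $\mathbb R^d$ under well-spread distributions, and lose a further factor $k$ for nonlinear features. Wang *et al.* [16] allow general representations and noise under a common marginal. They store training sets, and their overhead is at least quadratic in a task-eluder dimension. Deng and Qiao [7] obtain a linear dependence on $k$ when each task is solved by one of $k$ classifiers and all tasks can be sampled at any time.

**Majority votes and exponential weights.** We use the observation of [14] that a vote changes only where some voter changes. Our basic test combines finite covers [4], halving [11] and a change of measure in the style of PAC-Bayesian bounds [13]. Alquier *et al.* [1] use exponential weights over representations to bound regret. Our error correction runs the randomized weighted majority algorithm [11] across tasks at each fixed input. Choosing at random which tasks to explore fully has been used for multi-task bandits [8].

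**Memory.** Chen *et al.* [6] bound the memory needed to remain accurate on past tasks. Our lower bound concerns the cost of future tasks. Its proof borrows the idea of encryption against a storage-bounded adversary, due to Maurer [12] and connected to learning by Raz [15].

## 3 Formal Setting

### 3.1 General notation and background

A task $\langle D,h^*\rangle$ consists of a distribution on a domain $\mathcal X$ and a target $h^*:\mathcal X\to\{\pm1\}$. We write
$$d_D(g,h)=\Pr_{x\sim D}[g(x)\ne h(x)],\qquad d_D(g,\mathcal F)=\inf_{h\in\mathcal F}d_D(g,h).$$
The error of $g$ is $\mathcal L(g)=d_D(g,h^*)$, and $\mathcal L_S(g)$ is its error on a sample $S$. The ground class $\mathcal H$ has VC-dimension $d\ge1$, and $\epsilon,\delta\in(0,1)$. We make the usual measurability assumptions. The notation $\tilde O$ hides factors polylogarithmic in $n,k,1/\epsilon,1/\delta$.

The class $\mathrm{MV}(f_1,\dots,f_k)$ consists of the functions $\mathrm{sign}(\sum_b w_bf_b)$ with $w\in\mathbb R^k$, where $\mathrm{sign}(0)=1$. For fixed voters it is finite and has VC-dimension at most $k$.

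We use Sauer's lemma and the following standard form of relative uniform convergence.

**Theorem 1** (see [10]). *There is a constant $C_0\ge1$ with the following property. Let $\mathcal F$ have VC-dimension at most $v\ge1$, and let $S$ be an i.i.d. sample from a task, of size*
$$M(v,\epsilon,\eta)=\left\lceil C_0\,\frac{v\ln(e/\epsilon)+\ln(1/\eta)}{\epsilon}\right\rceil .$$
*With probability at least $1-\eta$, every $g\in\mathcal F$ satisfies $|\mathcal L_S(g)-\mathcal L(g)|\le\frac18\max\{\mathcal L(g),\epsilon\}$.*

### 3.2 Lifelong learning

A sequence $\langle D_1,h_1^*\rangle,\dots,\langle D_n,h_n^*\rangle$ is fixed in advance. The learner draws examples from task $t$, outputs a predictor $g_t$, and then loses access to that task. The sequence is *realizable* if all targets lie in $\mathcal H$. It has *discrepancy at most $\xi$* if
$$|d_{D_s}(h,h')-d_{D_t}(h,h')|\le\xi\qquad\text{for all } s,t \text{ and all } h,h'\in\mathcal H .$$

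**Definition 1** ([14]). *A sequence is $\gamma$-separated if $d_{D_t}(h_t^*,\mathrm{MV}(h_1^*,\dots,h_{t-1}^*))>\gamma$ for all $t\ge2$. The $\gamma$-effective dimension of a sequence is the maximum length of a $\gamma$-separated subsequence.*

Our main theorem needs only a weaker property.

**Definition 2.** *A sequence has $k$ shared voters at accuracy $\gamma$ if there are $f_1,\dots,f_k\in\mathcal H$ with $d_{D_t}(h_t^*,\mathrm{MV}(f_1,\dots,f_k))\le\gamma$ for all $t$.*

A realizable sequence of $\gamma$-effective dimension at most $k$ has this property. Select the first target, and then every target that is more than $\gamma$ away, under its own marginal, from all votes of the targets already selected. The selected tasks are $\gamma$-separated, so there are at most $k$ of them, and their targets serve as the voters.

## 4 Algorithm and complexity guarantees

### 4.1 The algorithm

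Both of our algorithms use the following procedure. We call one execution of it a *round*.

---

**Procedure Test**

**Input:** a probability vector $\pi$ on a finite set of candidates, a class $\mathcal F_\theta$ of VC-dimension at most $v$ for each candidate $\theta$, and $\lambda\ge1$.

1. Draw a sample $S$ of size $M(v,\epsilon,e^{-2\lambda})$ from the current task.
2. For each $\theta$, let $g_\theta$ minimize $\mathcal L_S$ over $\mathcal F_\theta$. Say that $\theta$ *passes* if $\mathcal L_S(g_\theta)\le7\epsilon/8$. Let $A$ be the set of candidates that pass.
3. If $\pi(A)\ge e^{-\lambda}$, *accept* and return $g_\theta$ for a random $\theta\sim\pi(\cdot\mid A)$. Otherwise *reject*.

---

The acceptance threshold is deliberately small. In Algorithm 1 a round costs $O(\lambda/\epsilon)$ examples, and a rejection shrinks the candidate set by a factor $e^\lambda$. Cost and progress are therefore proportional.

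---

**Algorithm 1** Lifelong learning by elimination of voters

**Input:** $\mathcal H,\epsilon,\delta$. Set $K=1/2$, $V=\emptyset$, $r=0$.

For each task, repeat until a predictor has been output:

1. If $V=\emptyset$, start a new *phase*. Double $K$ and draw $M(d,\frac{\epsilon}{4K},\frac{\delta}{8K^2})$ inputs from the current task. Let $\mathcal C\subseteq\mathcal H$ contain one hypothesis for each labeling of these inputs by $\mathcal H$. Set $V=\mathcal C^K$.
2. Increase $r$ by one and set $\lambda=K\ln(e/\epsilon)+\ln(8r^2/\delta)$.
3. Run Test with $\pi$ uniform on $V$, $\mathcal F_\theta=\mathrm{MV}(\theta)$ and $v=K$.
4. If it accepts, output its predictor. Otherwise replace $V$ by the set of tuples that passed.

---

**Theorem 2.** *Suppose the sequence has $k\le n$ shared voters at accuracy $\gamma$ and discrepancy at most $\xi$, where $\gamma+k\xi\le\epsilon/2$. With probability at least $1-\delta$, Algorithm 1 has both of the following properties.*

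- *Every $g_t$ is a vote of fewer than $2k$ members of $\mathcal H$ and has error at most $\epsilon$.*
- *The total number of examples, labeled and unlabeled, is*
$$O\left(\frac{nk\ln(e/\epsilon)+dk\ln(ek/\epsilon)+n\ln(2n/\delta)}{\epsilon}\right).$$

**Discussion** The assumptions of [14] give $\gamma+k\xi<3\epsilon/8$, so Theorem 2 covers every sequence covered there. It improves the term involving $d$ by a factor $k$, and by $k^2$ when the horizon is unknown. Up to logarithmic factors, transfer now helps as soon as $k\ll\min\{n,d\}$. For example, if $n=d=k^2$, then (1) is $\tilde O(k^4/\epsilon)$, the same as learning in isolation, whereas (2) is $\tilde O(k^3/\epsilon)$.

Between tasks the algorithm keeps only $V$ and two counters. If $\mathcal H$ consists of halfspaces, $V$ is a set of candidate hidden layers for a threshold network. It is much larger than the list of $k$ predictors kept in [14], and Theorem 5 explains why.

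### 4.2 Analysis

**Lemma 1.** *Conditionally on everything that precedes a round, the following hold.*

*(a) The probability that the round returns a predictor of error greater than $\epsilon$ is at most $e^{-\lambda}$.*

*(b) A given candidate whose class contains a predictor of error at most $3\epsilon/4$ passes with probability at least $1-e^{-2\lambda}$.*

*Proof.* Fix $\theta$. On the event of Theorem 1 for $\mathcal F_\theta$, error at most $3\epsilon/4$ implies empirical error at most $7\epsilon/8$. This gives (b).

On the same event, error greater than $\epsilon$ implies empirical error greater than $7\epsilon/8$. Hence the set $A'$ of passing candidates with $\mathcal L(g_\theta)>\epsilon$ satisfies $\mathbb E\,\pi(A')\le e^{-2\lambda}$. An accepting round selects from $A'$ with probability $\pi(A')/\pi(A)\le e^\lambda\pi(A')$. Taking expectations gives (a). □

*Proof of Theorem 2.* 1. By Lemma 1(a), the probability that some output has error greater than $\epsilon$ is at most $\sum_r\delta/(8r^2)<\delta/4$.

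2. Let $K^*<2k$ be the least power of two that is at least $k$. We show that the algorithm never leaves the phase $K=K^*$. Suppose this phase starts during task $s$, and let $f_1,\dots,f_k$ be the shared voters. Let $c_b\in\mathcal C$ agree with $f_b$ on the inputs drawn at the start of the phase.

Apply Theorem 1 with each $f_b$ as the target. With probability at least $1-\delta/8$ we have $d_{D_s}(c_b,f_b)\le\epsilon/(4k)$ for all $b$. The discrepancy assumption then gives $d_{D_t}(c_b,f_b)\le\epsilon/(4k)+\xi$ for all $t$.

Pad $(c_1,\dots,c_k)$ to a tuple $\theta^*\in\mathcal C^{K^*}$. Replacing every $f_b$ by $c_b$ in a vote changes its value only where some $c_b\ne f_b$. Therefore
$$d_{D_t}(h_t^*,\mathrm{MV}(\theta^*))\le\gamma+\epsilon/4+k\xi\le3\epsilon/4\qquad\text{for all }t.$$
By Lemma 1(b), with probability at least $1-\delta/4$ the tuple $\theta^*$ passes every round of the phase, so $V$ never becomes empty. We assume these events from now on.

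3. Phase $K$ begins with $O\big(K(d\ln(eK/\epsilon)+\ln(1/\delta))/\epsilon\big)$ inputs. By Sauer's lemma and $\ln(1+x)\le x$,
$$\ln|\mathcal C|=O\big(d\ln(eK/\epsilon)+\ln(1/\delta)\big).$$
Summing over $K=1,2,4,\dots,K^*$, there is a number
$$B=O\big(dk\ln(ek/\epsilon)+k\ln(1/\delta)\big)$$
such that $\sum_K\ln|\mathcal C^K|\le B$ and all phases together begin with $O(B/\epsilon)$ inputs.

4. Each round uses $O(\lambda/\epsilon)$ examples. A rejection that leaves $V$ nonempty decreases $\ln|V|$ by more than $\lambda\ge1$. The values of $\lambda$ in these rounds therefore sum to at most $B$, and there are at most $B$ such rounds.

The other rounds are $n$ acceptances and at most $\log_2K^*\le n$ rejections that empty $V$. In each of them $r\le2n+B$, so $\ln r\le\ln(2n)+B/(2n)$. Their values of $\lambda$ sum to
$$O\big(nk\ln(e/\epsilon)+n\ln(2n/\delta)+B\big).$$
Since $k\le n$, the claimed bound follows. □

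## 5 Lifelong learning with a compact memory

### 5.1 The algorithm

We now return to the paradigm of [2, 14], in which a few tasks are learned from scratch and their hypotheses $u_1,\dots,u_J\in\mathcal H$ are stored. Each will have error at most $\epsilon/16$, so a vote of $k$ of them may be useless. However, a stored hypothesis whose target is a vote of earlier targets acts as a check on their values. We exploit these checks with an error-correcting layer between the stored hypotheses and the final vote.

Let $\Phi$ be the set of functions $z\mapsto\mathrm{sign}\langle w,z\rangle$ on $\{\pm1\}^k$, and let $\mathcal A=\{\mathsf{skip},\mathsf{new}\}\cup\Phi$. Sauer's lemma gives $|\Phi|\le(2^k+1)^k$, so $\ln|\mathcal A|\le2k^2$.

A *decoder* is a string $\theta\in\mathcal A^J$. For each input $x$ it defines a distribution $P_\theta(\cdot\mid x)$ on $\{\pm1\}^k$. Start from the point mass at $(1,\dots,1)$ and process $j=1,\dots,J$ as follows.

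- If $\theta_j$ is the $a$-th occurrence of $\mathsf{new}$ and $a\le k$, overwrite coordinate $a$ by an independent sign that equals $u_j(x)$ with probability $1-\epsilon/8$.
- If $\theta_j=\phi\in\Phi$, halve the mass of every $z$ with $\phi(z)\ne u_j(x)$ and renormalize.
- Otherwise do nothing.

For $\omega\in(0,1]$, let $z_{\theta,\omega}(x)$ be the lexicographically first $z$ at which the cumulative mass of $P_\theta(\cdot\mid x)$ reaches $\omega$. For uniform $\omega$, this is a draw from $P_\theta(\cdot\mid x)$. Define
$$\mathcal F_\theta=\{\phi\circ z_{\theta,\omega}:\ \phi\in\Phi,\ \omega\in(0,1]\}.$$

This class has VC-dimension less than $10k$. Indeed, on $10k$ inputs the map $z_{\theta,\omega}$ has at most $10k\cdot2^k$ restrictions as $\omega$ varies. Each gives at most $(10e)^k$ labelings, and $10k(20e)^k<2^{10k}$.

---

**Algorithm 2** Lifelong learning with error correction

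**Input:** $\mathcal H,k,\epsilon,\delta$. Set $J=r=0$ and let $\pi$ be the point mass on the empty decoder.

For each task, repeat until a predictor has been output:

1. Increase $r$ by one and set $\lambda=k+\ln(16r^2/\delta)$. Run Test with $\pi$, the classes $\mathcal F_\theta$ and $v=10k$.
2. If it accepts, output its predictor.
3. If it rejects, multiply the weights of the passing decoders by $e^\lambda$ and renormalize. Then, with probability $1/(16k)$:
   - increase $J$ by one and draw $M(d,\frac\epsilon{16},\frac{\delta}{16J^2})$ examples;
   - store and output a hypothesis $u_J\in\mathcal H$ consistent with them;
   - replace $\pi$ by $\pi\otimes\mathrm{Uniform}(\mathcal A)$.

---

**Theorem 3.** *Suppose the sequence is realizable and has $\gamma$-effective dimension at most $k$, where $\gamma\le\epsilon/4$. Suppose every $D_t$ is within total variation distance $\epsilon/16$ of $D_1$. With probability at least $1-\delta$, Algorithm 2 has all of the following properties.*

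- *Every $g_t$ has error at most $\epsilon$.*
- *The total number of examples is $\tilde O((n+d+k^2)k/\epsilon)$.*
- *It stores $O(k\ln(e/\epsilon)+\ln(1/\delta))$ hypotheses, and $\pi$ can be described by $\tilde O(k^4/\epsilon)$ bits.*

**Discussion** The sample bound equals (2) whenever $k^2\le n+d$. The algorithm stores no inputs $x$, and it searches $\mathcal H$ only $\tilde O(k)$ times. The assumption on the marginals is incomparable with that of [14]: the distance is stronger, but the tolerance is of order $\epsilon$ rather than $\epsilon/k$. Both assumptions cover an arbitrary common marginal.

### 5.2 Analysis

For the analysis we grow a reference decoder $\theta^*$ and a list $f_1,\dots,f_a$ of targets, both initially empty. Put
$$z^*(x)=(f_1(x),\dots,f_a(x),1,\dots,1).$$
Call the current task *covered* if $\mathcal F_{\theta^*}$ contains a predictor of error at most $3\epsilon/4$. When a hypothesis is stored on task $t$, extend $\theta^*$ by the first applicable rule.

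- If the task is covered, append $\mathsf{skip}$.
- If $a=0$ or $d_{D_t}(h_t^*,\mathrm{MV}(f_1,\dots,f_a))>\gamma$, append $\mathsf{new}$ and add $h_t^*$ to the list.
- Otherwise append some $\phi\in\Phi$ with $d_{D_t}(h_t^*,\phi\circ z^*)\le\gamma$.

The listed tasks are $\gamma$-separated, so $a\le k$ always. The next lemma controls error propagation.

**Lemma 2.** *If every stored hypothesis has error at most $\epsilon/16$ on its own task, then at most $J_0=3k\ln(60/\epsilon)$ hypotheses are stored on uncovered tasks.*

*Proof.* Consider the potential
$$\Psi=\mathbb E_{x\sim D_1}\big[-\ln P_{\theta^*}(z^*(x)\mid x)\big].$$
It is nonnegative, starts at zero, and is unaffected by $\mathsf{skip}$. Let $u$ be stored on an uncovered task $t$. Passing from $D_t$ to $D_1$ changes the mean of a $[0,1]$-valued function by at most $\epsilon/16$.

Suppose $\mathsf{new}$ is appended. Until now the next coordinate was identically $1$, both in $z^*$ and under $P_{\theta^*}$. So the probability of $z^*(x)$ is multiplied by $1-\epsilon/8$ where $u(x)=h_t^*(x)$, and by $\epsilon/8$ elsewhere. Since $d_{D_1}(u,h_t^*)\le\epsilon/8$, the potential grows by at most
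$$\frac\epsilon8\ln\frac8\epsilon+\frac\epsilon4\le\frac\epsilon8\ln\frac{60}\epsilon .$$

Suppose $\phi$ is appended. Let $\rho(x)$ be the mass of $\{z:\phi(z)\ne u(x)\}$ before the update. The normalizing factor is $1-\rho(x)/2$, so the change in $\Psi$ is at most
$$\ln2\cdot d_{D_1}(\phi\circ z^*,u)-\tfrac12\,\mathbb E_{D_1}\rho .$$
The distance here is at most $\gamma+\epsilon/16+\epsilon/16\le3\epsilon/8$. As the task is uncovered,
$$\mathbb E_{D_t}\rho=\int_0^1d_{D_t}(\phi\circ z_{\theta^*,\omega},u)\,d\omega\ge\frac{3\epsilon}4-\frac\epsilon{16},$$
and hence $\mathbb E_{D_1}\rho\ge5\epsilon/8$. The potential therefore falls by at least $(\frac5{16}-\frac38\ln2)\epsilon>\epsilon/20$.

There are at most $k$ steps of the first kind. Thus there are at most $\frac52k\ln(60/\epsilon)$ of the second kind, and at most $J_0$ in all. □

*Proof of Theorem 3.* 1. By Lemma 1 and Theorem 1, each of the following fails with probability at most $\sum_i\delta/(16i^2)<\delta/8$:

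- all accepted predictors have error at most $\epsilon$;
- all stored hypotheses have error at most $\epsilon/16$;
- $\theta^*$ passes every round on a covered task.

We assume all three. The first two give the error guarantee.

2. At any time, let $G$ and $B$ count the rejections so far on covered and uncovered tasks. Let $J_G$ and $J_B$ count the hypotheses stored on these two kinds of tasks. Whether a task is covered is determined before its coins are tossed.

A Bernoulli variable $X$ of mean $\alpha$ satisfies $\mathbb Ee^X\le e^{2\alpha}$ and $\mathbb Ee^{-X}\le e^{-\alpha/2}$. So $\exp(J_G-G/(8k))$ and $\exp(B/(32k)-J_B)$ are nonnegative supermartingales starting at $1$. Put $\Lambda=\ln(8/\delta)$. By the maximal inequality, with probability at least $1-\delta/4$ we have, after every coin toss,
$$J_G\le\frac G{8k}+\Lambda,\qquad B\le32k(J_B+\Lambda). \tag{3}$$
With $J_1=J_0+\Lambda$, Lemma 2 gives $B\le32kJ_1$.

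3. The normalizing factor after a rejection is at most $2$. So $\pi(\theta^*)$ is multiplied by at least $e^\lambda/2\ge e^k$ on a covered task, and by at least $1/2$ on an uncovered task. Storing a hypothesis divides it by $|\mathcal A|\le e^{2k^2}$. Since $\pi(\theta^*)\le1$, (3) yields
$$kG\le B+2k^2(J_G+J_B)\le32kJ_1+\frac{kG}4+2k^2J_1 .$$
Hence $G\le46kJ_1$ and $J\le J_1+G/(8k)\le7J_1$.

4. There are at most $n+78kJ_1$ rounds, each using $\tilde O(k/\epsilon)$ examples. Each stored hypothesis uses $\tilde O(d/\epsilon)$ more. This proves the sample bound.

Finally, a test depends on an example $(x,y)$ only through the bits $(u_1(x),\dots,u_J(x),y)$. These bits for the $\tilde O(k^3/\epsilon)$ examples in rejecting rounds, together with the indices and coin tosses of those rounds, determine $\pi$. □

## 6 Lower bounds

A learner *succeeds with $N$ examples* on a family of sequences if, on each of them, with probability at least $1/2$ it draws at most $N$ examples and all its predictors have error at most $\epsilon$. It may be randomized and improper. It may know $\mathcal H,n,k$, the index of the current task and the current marginal. Below, $C$ and $c$ are sufficiently large and sufficiently small absolute constants. The proofs are in the supplementary material.

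**Theorem 4.** *Let $\mathcal H$ be any class of VC-dimension $d$, let $C\le k\le\min\{n,d\}$, and let $\epsilon\le1/32$. Succeeding on all realizable sequences of $n$ tasks with a common marginal and $0$-effective dimension at most $k$ requires $c(n+d)k/\epsilon$ examples.*

**Theorem 5.** *Let $k\ge C$, $d\ge k^3$, $\epsilon\le1/(Ck^2)$ and $n\ge1$. There is a class with $|\mathcal H|\le2^d$ for which the following holds. Suppose a learner carries at most $2^{d/14}$ bits between tasks, and succeeds with $N$ examples on all realizable sequences of $n$ tasks with $(\epsilon/4)$-effective dimension at most $k$ and $k\xi<\epsilon/8$. Then*
$$N\ge c\,d\min\{n,k^2\}/\epsilon .$$

A member of this class takes $d$ bits to store. Theorem 5 therefore applies, for large $d$, to every learner that keeps $\mathrm{poly}(d)$ hypotheses. Together with Theorem 4, it shows that for $n\ge k^2$ the bound (1) is optimal for such learners up to logarithmic factors.

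**Theorem 6.** *Let $k,d\ge C$, $n\le2^{d/5}$ and $\epsilon\le1/(Ck^2)$. There is a class of VC-dimension at most $d$ for which the following holds. Succeeding on all realizable sequences of $n$ tasks with $(\epsilon/4)$-effective dimension at most $k$ and discrepancy at most $C\epsilon/k$ requires $c\,nd/\epsilon$ examples, even with unlimited memory.*

## 7 Conclusion

Lifelong learning with weighted majority votes has sample complexity $\tilde\Theta((n+d)k/\epsilon)$ for $k\le\min\{n,d\}$. The additional factor $k$ in the earlier bound is the price of limited memory combined with shifting marginals, and lifting either restriction removes it. Several questions remain open. Our algorithms are not computationally efficient, the logarithmic factors are not determined, and Theorems 5 and 6 are proved only for $\epsilon=O(1/k^2)$. We also do not know whether the term $k^3$ in Theorem 3 is needed.

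# Supplementary Material

## A Proof of Theorem 4

Throughout, $\mu=32\epsilon$. In each construction, task $t$ carries a random *message* $y_t\in\{0,1\}^m$, where $m\ge100$, and has two properties.

- A label depends on $y_t$ only if the input lies in a region $Q$ of mass $\mu$. It then depends on a single bit, whose position is determined by the input.
- Each predictor determines a guess $\hat y_t$. If the predictor has error at most $\epsilon$, the guess has at most $m/16$ wrong bits.

Call a task *cheaply solved* if it receives at most $m/(128\mu)$ examples and $\hat y_t$ has at most $m/16$ wrong bits. Call it *fresh* if the past determines at least $m/2$ positions on which $y_t$ is uniform, conditionally on the past, on $D_t$ and on the other bits of $y_t$. The next lemma is the classical argument of [9].

**Lemma 3.** *The probability that at least $n/2$ tasks are both fresh and cheaply solved is at most $1/4$. In particular, if all tasks are fresh, no learner succeeds with $nm/(256\mu)$ examples.*

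*Proof.* Cut off a fresh task after $m/(128\mu)$ examples. By Markov's inequality, with probability at least $15/16$ at most $m/8$ of them lie in $Q$. In that case at least $3m/8$ bits remain uniform. By Hoeffding's inequality, at most $m/16$ of these are guessed wrongly with probability at most $e^{-m/32}<1/16$.

So each task is fresh and cheaply solved with probability at most $1/8$, and Markov's inequality gives the first claim. For the second, a run with at most $nm/(256\mu)$ examples and all errors at most $\epsilon$ solves at least $n/2$ tasks cheaply. □

*Proof of Theorem 4.* Take shattered points $x_0,\dots,x_m$. Spread mass $\mu$ uniformly over $Q=\{x_1,\dots,x_m\}$ and put the rest on $x_0$. Targets label $x_0$ by $-1$ and label $Q$ according to the message. The guess is read from the predictor's values on $Q$.

First take $m=k-1$ and $n$ independent uniform messages. The targets of a $0$-separated subsequence are linearly independent on these $k$ points, so the effective dimension is at most $k$. Lemma 3 gives $\Omega(nk/\epsilon)$.

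Next take $m=d-1$ and $k$ independent uniform messages, followed by copies of the last task. The effective dimension is again at most $k$. Lemma 3, applied to the first $k$ tasks, gives $\Omega(dk/\epsilon)$. □

## B A construction for Theorems 5 and 6

We need targets such that any $k$ earlier ones can vote the current one, while pairwise distances hardly depend on the marginal. Each earlier target will carry a sparse *share* of the current message.

Put $\kappa=10^{-3}$, $p=8000/k$ and $\nu=p\mu$. Let $I_1,\dots,I_n\subseteq[m]$ be such that, for uniform $j\in[m]$, the events $j\in I_s$ are pairwise independent and have probability $1/q$. Assume $\beta:=pq\le\kappa$. A *key* is a vector $\sigma\in\mathbb F_2^\ell$. The parameters $q,m,\ell$ are chosen later.

A random point $\omega$ has the following independent coordinates:

- a region, which is $Q$, $R$ or $W$ with probabilities $\mu$, $1/2$ and $4\nu$, and is idle otherwise;
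- uniform $j\in[m]$, $b\in\{0,1\}$ and $v\in\mathbb F_2^\ell$;
- a bit $E$ of mean $\kappa$, and bits $A_1,\dots,A_n$ of mean $2\mu$;
- a uniform $U_{s,\sigma}\in[0,1]$ for each index $s\in[n]$ and key $\sigma$.

Given a time $t$, an index $s$, a message $y$, a key $\sigma$ and a share $z\in\{0,1\}^{I_s}$, we define a function $F^t_{s,y,\sigma,z}(\omega)$. It *fires* (equals $+1$) in exactly the following cases.

| Region | $s=t$ | $s\ne t$ |
|---|---|---|
| $Q$ | $b=y_j$ | $j\in I_s$, and either ($b=z_j$ and $U_{s,\sigma}\le\beta$) or ($b\ne z_j$, $E=1$ and $U_{s,\sigma}\le\beta/\kappa$) |
| $R$ | never | $A_s=1$ and $b=y_j$ |
| $W$ | $b=\langle v,\sigma\rangle$ | never |

The target of task $t$ will have index $t$, so its share plays no role. It has both properties of Section A. For the second, choose $\hat y_j$ so that the rule $b=\hat y_j$ agrees best with the predictor on the part of $Q$ with coordinate $j$. Each wrong bit then forces error at least $\mu/(2m)$.

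For two triples $(s,y,\sigma)$ and $(s',y',\sigma')$, define a reference distance that does not depend on $t$ or on the shares:
$$\Delta=\begin{cases}\mu\,|\{j:y_j\ne y_j'\}|/m+2\nu\,\mathbf 1[\sigma\ne\sigma'] & \text{if } s=s',\\ \mu+2\nu & \text{if } s\ne s'.\end{cases}$$

**Lemma 4.** *Let $k\ge C$ and $\epsilon\le1/(Ck^2)$.*

*(a) The distance between $F^t_{s,y,\sigma,z}$ and $F^t_{s',y',\sigma',z'}$ lies in $[\Delta-2\nu\beta/\kappa-2\mu^2,\ \Delta]$, except when $(s,\sigma)=(s',\sigma')$ and $z\ne z'$. In that case it lies in $[\Delta,\Delta+2\nu]$.*

*(b) Take $k$ functions at time $t$ with distinct indices $s\ne t$, arbitrary messages and keys, and shares $y|_{I_s}$. Some vote of them is within $\epsilon/4$ of the function with index $t$, message $y$ and any key.*

*Proof.* (a) If $s=s'=t$, the regions $Q$ and $W$ contribute exactly the two terms of $\Delta$.

Consider a function of index $s\ne t$. On $Q$, conditionally on $j$ and $b$, it fires with probability $\beta\,\mathbf 1[j\in I_s]$, whatever the value of $b$. So it fires on mass $\nu$ in $Q$. It also fires on mass $\mu/2$ in $R$. Its distance from a function of index $t$ is therefore $\mu/2$ on $Q$, $\mu/2$ on $R$ and $2\nu$ on $W$, which adds up to $\Delta$.

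Now let $s,s'\ne t$. On $R$, equal indices give the first term of $\Delta$. Distinct indices fire together on mass at most $\mu^2$, which gives a contribution in $[\mu-2\mu^2,\mu]$.

On $Q$, distinct pairs $(s,\sigma)\ne(s',\sigma')$ use independent variables $U$. They fire together on mass at most $\mu\beta^2/(q\kappa)=\nu\beta/\kappa$, which gives a contribution in $[2\nu-2\nu\beta/\kappa,2\nu]$. Equal pairs contribute $0$ if $z=z'$, and at most $2\nu$ otherwise. Adding the contributions proves (a).

(b) Give the first voter weight $-(k-4)$ and the others weight $1$. The vote is $-1$ if at most one voter fires. It is $+1$ if the first voter is silent and at least two others fire.

The error is thus at most $k^2\mu^2$ on $R$, at most $2\nu$ on $W$, and zero on the idle region. On $Q\cap\{b\ne y_j\}$ an error requires $E=1$, which contributes at most $\kappa\mu$.

Conditionally on $Q\cap\{b=y_j\}$, the voters fire pairwise independently with probability $p$. The number that fire among the last $k-1$ has mean at least $4000$ and variance at most its mean. By Chebyshev's inequality it is less than $2$ with probability at most $10^{-3}$. The first voter fires with probability $p$. For large $C$, the total error is at most
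$$\mu\,(k^2\mu+3p+2\cdot10^{-3})\le\mu/128=\epsilon/4 .\qquad\square$$

## C Proof of Theorem 5

1. *The class.* Choose a power of two $q$ with $\frac12\cdot10^{-10}<pq\le10^{-10}$, so that $q=\Theta(k)$. We may assume $n\le q^2$, since appending copies of the last task preserves all assumptions.

Let $m$ be the largest multiple of $q^3$ with $7m\le d$. Then $m\ge d/14$. Set $\ell=5m$. Identify $[m]$ with $\mathbb F_q^3\times[m/q^3]$, and let the sets $I_s$ be given by distinct planes through the origin in the first factor.

An input is a pair $(a,\omega)$ with $a=(t,(T_s)_{s\ne t})$. Here each *table* $T_s$ maps keys to $\{0,1\}^{I_s}$. Define
$$h_{s,y,\sigma}(a,\omega)=F^t_{s,y,\sigma,T_s(\sigma)}(\omega),$$
with the share ignored if $s=t$. There are at most $n2^{6m}\le2^d$ such hypotheses.

2. *The tasks.* Draw independent uniform messages $y_t$ and keys $\sigma_t$, and let $h_t^*=h_{t,y_t,\sigma_t}$. Under $D_t$ the point $\omega$ is random and $a=(t,(T_{t,s})_{s\ne t})$ is fixed. The tables have independent uniform entries, except that for each $s<t$ we *plant* the entry
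$$T_{t,s}(\sigma_s)=y_t|_{I_s}.$$

By Lemma 4(b), the last of any $k+1$ tasks is within $\epsilon/4$ of a vote of the other $k$. So the effective dimension is at most $k$. The exceptional case of Lemma 4(a) cannot occur, because the index and the key determine the share. Hence the discrepancy satisfies
$$k\xi\le2k\nu\beta/\kappa+2k\mu^2\le0.0512\,\epsilon+2k\mu^2<\epsilon/8 .$$

3. *A consequence of success.* Suppose a learner with at most $2^m$ bits of memory succeeds with
$$N\le\min\left\{\frac{nm}{256\mu},\ \frac{mq}{64\nu}\right\}$$
examples. The right side is $\Theta(d\min\{n,k^2\}/\epsilon)$, so it suffices to derive a contradiction. We may cut off each task after $N$ examples.

Call a task *exposed* if more than $m$ of its examples lie in $W$. Let $\mathcal E$ be the event that at most $q/2$ tasks are exposed and at least $n/2$ are cheaply solved. Among the first $N$ examples, the expected number in $W$ is at most $4\nu N\le mq/16$. Markov's inequality gives
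$$\Pr[\mathcal E]\ge\tfrac12-\tfrac18=\tfrac38 .$$

4. *A modified experiment.* Suppose instead that an entry is planted in $T_{t,s}$ only if task $s$ was exposed. If at most $q/2$ earlier tasks are exposed, their sets $I_s$ cover at most $m/2$ positions, so task $t$ is fresh. By Lemma 3, $\Pr[\mathcal E]\le1/4$ in this experiment.

5. *Comparison of the experiments.* Change the planting rule for one pair $(t,s)$ with $s<t$ at a time, in order of increasing $t$. We show that each change alters $\Pr[\mathcal E]$ by at most $2^{-m}$.

Condition on all of the following:

- all messages, and all keys except $\sigma_s$;
- the learner's coins and the streams of points $\omega$ for tasks $1,\dots,t$;
- the tables and the observed labels of tasks before $t$;
- the tables of task $t$ other than $T=T_{t,s}$.

These data have the same law before and after the change. If task $s$ was exposed, the two rules coincide. Otherwise no earlier table has an entry planted at $\sigma_s$, since earlier tasks already follow the modified rule. So $\sigma_s$ has influenced the conditioning only through at most $m$ labels in $W$. Each of them is a linear equation. Hence $\sigma_s$ is uniform on a set $\Sigma$ of size at least $2^{4m}$.

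Let $Z$ consist of the learner's memory after task $t$ and two bits recording whether that task was exposed and whether it was cheaply solved. Under the conditioning, $Z$ is a function of $T$ and has at most $2^{m+1}$ bits. Given also $(\sigma_s,Z)$, the probability of $\mathcal E$ is the same under both rules. It remains to compare the two laws of $(\sigma_s,Z)$.

Without planting, $T$ is uniform and $Z$ has a law $P$ independent of $\sigma_s$. With planting at $\sigma_s=\sigma$, its law $P_\sigma$ is obtained by conditioning a uniform $T$ on $T(\sigma)=y_t|_{I_s}$. This event has probability at least $2^{-m}$, so
$$\mathrm{KL}(P_\sigma\|P)\le2^m\,I(Z;T(\sigma)),$$
where the mutual information is computed for uniform $T$. The entries of a uniform $T$ are independent, and therefore
$$\sum_{\sigma\in\Sigma}I(Z;T(\sigma))\le I(Z;T)\le2^{m+1}.$$
The average of $\mathrm{KL}(P_\sigma\|P)$ over $\Sigma$ is thus at most $2^{1-2m}$. By Pinsker's inequality, the two laws of $(\sigma_s,Z)$ are within total variation distance $2^{-m}$.

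All changes together alter $\Pr[\mathcal E]$ by at most $n^22^{-m}\le q^42^{-q^3}<1/8$. This contradicts steps 3 and 4. □

## D Proof of Theorem 6

1. *The class.* Take $m=\lfloor d/4\rfloor$, $q=1$, $I_s=[m]$ and $\ell=0$. Then $n\le2^m$. An input is a pair $(a,\omega)$, where $a$ is a list of $t-1$ messages for some $t\in[n]$. For $s\in[n]$ and a list $Y=(y_1,\dots,y_n)$, define
$$h_{s,Y}(a,\omega)=F^t_{s,y_s,0,z}(\omega),\qquad z=\begin{cases}y_t&\text{if }a=(y_1,\dots,y_{t-1}),\\0&\text{otherwise.}\end{cases}$$

On any $L$ inputs, the values of $h_{s,Y}$ are determined by $s$, by $y_s$, by the longest list among the inputs that is a prefix of $Y$ (if there is one), and by the entry of $Y$ following that prefix. So there are at most $n4^m(L+1)$ labelings. This is less than $2^L$ for $L=4m+1$. The VC-dimension is therefore at most $4m\le d$.

2. *The tasks.* Draw $Y$ uniformly. Let $h_t^*=h_{t,Y}$, and let $D_t$ fix $a=(y_1,\dots,y_{t-1})$. By Lemma 4(b), the $(\epsilon/4)$-effective dimension is at most $k$. By Lemma 4(a), the discrepancy is at most $4\nu+2\mu^2\le C\epsilon/k$.

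3. *The bound.* The marginal $D_t$ and all earlier examples are independent of $y_t$, so every task is fresh. By Lemma 3, success requires more than $nm/(256\mu)=\Omega(nd/\epsilon)$ examples. □
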